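# Near-Optimal Policies at Every Load for the Planar Dynamic Traveling Repairman Problem with Uniform Demand

Claude

*Autonomous unpublished manuscript*

**Abstract**

We study the single-vehicle dynamic traveling repairman problem (DTRP) with Poisson demands spread uniformly over a convex planar region. We fix, up to scale, the region and a service time distribution of finite variance. The arrival rate $\lambda$, mean service time $\bar s$ and area $A$ are arbitrary, subject to $\rho=\lambda\bar s<1$. Earlier optimality results concern the light and heavy traffic limits. For every $\varepsilon>0$ and all values of $\lambda,\bar s,A$, we construct a policy whose system time is within a factor $1+\varepsilon$ of the optimum. Its expected long-run computation per demand is bounded by a constant that depends only on $\varepsilon$ and the two fixed shapes; we do not estimate this constant. We also give a formula, containing one universal computable constant, whose ratio to the optimal waiting time tends to one whenever $(1+\lambda\sqrt A)/(1-\rho)\to\infty$. The formula shows that the delays caused by travel and by on-site service do not simply add: the optimal wait can exceed their sum by a quarter.

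**Key words.** Dynamic vehicle routing, approximation scheme, heavy traffic, geometrical probability.

## Introduction

A customer of a mobile repairman waits both because the repairman must travel and because other repairs take time. Bertsimas and van Ryzin [1] introduced the DTRP to study these effects together. They proved that the stochastic queue median (SQM) policy, which makes a round trip from the median for each demand in order of arrival, is asymptotically optimal in light traffic. For heavy traffic they gave policies with system time of order $\lambda A/(1-\rho)^2$. These are within a constant factor of a lower bound whose derivation was partly heuristic.

A rigorous lower bound of that order appeared in [2]. The coefficient in the upper bound was later reduced to $\beta^2/2$, where $\beta\approx0.71$ is the Euclidean traveling salesman constant, and the coefficient in the lower bound was raised to $4/(9\pi)$ [3, 4]. A matching lower coefficient $\beta^2/2$ is attributed to Xu [15]; see [12, Section III]. We have not verified that claim, and we neither use nor decide it. Papastavrou [11] and Pavone, Frazzoli and Bullo [12] designed single policies with guarantees in both limits.

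Even an exact heavy traffic coefficient would leave two questions open.

1. *What can be achieved between the limits?* Botros et al. [5] stress the importance of moderate loads, and support a policy for them by a stability proof and simulation. We know of no earlier $1+\varepsilon$ guarantee for the planar problem at such loads.

2. *What is the optimum when both sources of delay matter?* The travel term dominates the ordinary queueing delay only when $1-\rho$ is small compared with $A/\overline{s^2}$, where $\overline{s^2}$ is the second moment of the service time. If repairs take much longer than trips, this may fail even for $\rho$ close to one. Cachon, Cetin and Yu [7] find the order of magnitude in a related transition, caused by allowing service at a distance.

We answer both questions for one vehicle and uniform demand. The convex region and the finite-variance service distribution are fixed up to scale. Theorem 1 states that the optimal mean wait before service satisfies

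$$W^*\sim\Psi\left(\frac{\kappa\lambda A}{(1-\rho)^2},\ \frac{\lambda\overline{s^2}}{2(1-\rho)}\right)\qquad\text{as }\ \frac{1+\lambda\sqrt A}{1-\rho}\to\infty,$$

however $\lambda,\bar s,A$ vary. Here $\kappa$ is a universal constant and

$$\Psi(g,q)=g+q+\frac q2\cdot\frac{z\Phi(z)}{z\Phi(z)+\varphi(z)},\qquad z=\sqrt{2g/q},\qquad \Psi(g,0)=g, \tag{1}$$

where $\Phi$ and $\varphi$ are the standard normal distribution function and density. Under the same assumptions, Theorem 2 gives a $(1+\varepsilon)$-optimal policy at every load, with computation bounded independently of $\lambda,\bar s,A$. It thus extends the light traffic optimality theorem of [1] to the whole stability region.

Several of our tools are borrowed. Cutting routes into cells and patching them follows Karp [9]. Putting a price on a shared resource to decouple many subsystems is the relaxation of Whittle [14]. Treating sets of demands as the customers of a queue comes from [1]. The separation of a slow workload from fast routing is the averaging principle of Coffman, Puhalskii and Reiman [8], applied to control by Reiman and Wein [13]. We compare generators in the manner of Braverman, Dai and Feng [6]. The main new step shows that, in the limit, $\sqrt{\kappa A/N}$ is the best travel distance per demand separately at each queue level $N$, against all policies.

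Section 1 collects background, and Section 2 defines the model and the constant $\kappa$. Section 3 derives lower bounds. Section 4 constructs matching policies and arrives at the two theorems. Section 5 discusses their scope.

## 1 Probabilistic and Geometric Background

### Random Walks and Poisson Variables

If $\xi_1,\xi_2,\ldots$ are i.i.d. with mean $-\eta<0$, Kingman's inequality [10] states that

$$E\Big[\sup_{j\ge0}\sum_{i=1}^j\xi_i\Big]\le\frac{\operatorname{var}(\xi_1)}{2\eta}. \tag{2}$$

If $Y$ is Poisson with mean $y$, then $(Y-2y)^+\le (Y-y)^2/(4y)$, so

$$E[(Y-2y)^+]\le 1/4. \tag{3}$$

We also use Doob's $L^2$ inequality, the renewal-reward theorem and the Pollaczek–Khinchine formula.

### Tours in a Square

For a finite collection $P$ of points in the unit square, let $\ell(P)$ be the length of a shortest closed tour through $P$ and the lower left corner. The function $\ell$ is subadditive, and moving one point a distance $d$ changes it by at most $2d$. Also,

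$$\ell(P)\le\min\big(3|P|,\ 7\sqrt{|P|}\big). \tag{4}$$

Round trips from the corner give the first bound. For the second, divide the square into $j^2$ subsquares, with $j=\lceil\sqrt{|P|}\rceil$. A closed serpentine route of length at most $2j$ visits their lower left corners. Each point then requires a round trip of length at most $3/j$. This tour can be built in linear time.

If $P$ lies on a rectifiable path $\Gamma$ and in the open unit square $U$, then

$$\ell(P)\le \operatorname{length}(\Gamma\text{ inside }U)+7. \tag{5}$$

To see this, choose finitely many maximal arcs of $\Gamma$ in $U$ that cover $P$. At most two of their ends are off the boundary; extend these to it at total cost at most 1. Add the perimeter, at cost 4, and pair the ends along the perimeter, at cost at most 2. The resulting graph is connected and has even degrees, so it has an Euler tour.

### A One-Dimensional Equation

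Fix $\sigma>0$, $c\ge0$ and $M\in(0,\infty]$. Let

$$p(x)=\exp\big(-2(x-2c\sqrt x)/\sigma\big),\qquad x\ge0,$$

and let $\mu_M$ be the mean of $x\wedge M$ under the probability density proportional to $p$. Define

$$u(x)=\frac{2}{\sigma p(x)}\int_x^\infty (y\wedge M-\mu_M)\,p(y)\,dy,\qquad \psi(x)=\frac{u(x)}{\sqrt x},\qquad\psi(0)=0.$$

Differentiation gives

$$\frac\sigma2u'(x)-u(x)+c\psi(x)=\mu_M-x\wedge M. \tag{6}$$

The integral defining $u$ vanishes at $0$ and at $\infty$, and it first increases and then decreases. Hence $u\ge0$ and $u(x)=O(x)$ near zero. By (6), $u'$ is continuous on $[0,\infty)$.

For the behavior at infinity, write

$$u(x)=\frac2\sigma\int_0^\infty\big((x+y)\wedge M-\mu_M\big)\,r(x,y)\,dy,\qquad r(x,y)=\frac{p(x+y)}{p(x)}.$$

For $x>4c^2$ we have $r\le e^{-y/\sigma}$ and $|\partial_xr|=O(yx^{-3/2}r)$. Moreover $r\to e^{-2y/\sigma}$ as $x\to\infty$. By dominated convergence, $u$ is bounded and $u'\to0$ if $M<\infty$, while $u'\to1$ if $M=\infty$. In both cases $u'$ is bounded and uniformly continuous, and $\psi$ is uniformly continuous and $O(\sqrt x)$.

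To evaluate $\mu_\infty$, put $q=\sigma/2$ and $I_j=\int_0^\infty y^je^{-(y-c)^2/q}dy$. The substitution $x=y^2$ gives $\mu_\infty=I_3/I_1$. Integration by parts gives $I_3=cI_2+qI_1$ and $I_2=cI_1+qI_0/2$. Direct integration gives $cI_0/I_1=z\Phi(z)/(z\Phi(z)+\varphi(z))$ with $z=c\sqrt{2/q}$. Therefore

$$\mu_\infty=\Psi(c^2,\sigma/2). \tag{7}$$

The function $\Psi$ is continuous and homogeneous of degree one, and $g+q\le\Psi(g,q)\le g+3q/2$.

## 2 Model and Notation

The region $\mathcal A$ is a dilation, of area $A>0$, of a fixed compact convex set with nonempty interior. Demands form a Poisson stream of rate $\lambda$ and have independent uniform locations. The $j$th service to begin lasts $\bar sS_j$. The $S_j$ are independent of the arrivals and are i.i.d. copies of a fixed variable $S\ge0$, with

$$E[S]=1,\qquad \sigma:=E[S^2]<\infty.$$

The system starts empty. One vehicle moves in $\mathcal A$ at speed at most one and serves each demand at its location, without interruption.

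A policy may use the observed past and independent randomization. It may wait or turn in mid-course, so the class is wider than that of [1]. It does not know future arrivals or the durations of services not yet begun.

Let $N(t)$ count the demands whose service has not begun, and set

$$L=\limsup_{t\to\infty}\frac1tE\int_0^tN(s)\,ds,\qquad W=L/\lambda,\qquad T=W+\bar s.$$

In steady state, $W$ and $T$ are the mean waiting and system times, by Little's law. A star denotes the infimum over policies.

We rescale time and space so that the arrival rate and the area are both one. This leaves $L$ unchanged. Services now last $\rho S_j$, and a unit of distance takes time $b$, where we write

$$b=\lambda\sqrt A,\qquad \delta=1-\rho,\qquad a=b/\sqrt\delta.$$

The letter $C$ denotes constants that may depend on the shape of $\mathcal A$, the law of $S$ and the integer $k$ introduced below. They do not depend on $b$, $\rho$ or the state of the system.

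### The Workload

Let $\Lambda(t)$ count the arrivals by time $t$, and let $I(t)$ be the time spent not serving. The unfinished on-site work $V$ satisfies

$$V(t)=\rho\sum_{j\le\Lambda(t)}S_j-t+I(t),\qquad E[I(t)]=\delta t+E[V(t)]. \tag{8}$$

Let $\mathcal F_t$ contain the policy's randomization, the arrivals up to $t$, and $S_1,\ldots,S_{\Lambda(t)}$. The system is adapted to this filtration, and the sum in (8) is a compound Poisson process with respect to it.

The workload consists of the last $N(t)$ terms of that sum and at most the preceding term. Let $\chi$ be the maximum, over $0\le j\le\Lambda(t)$, of

$$\Big|\sum_{i=\Lambda(t)-j+1}^{\Lambda(t)}(S_i-1)\Big|-j\sqrt\delta.$$

Two applications of (2) give $E[\chi]\le\sigma/\sqrt\delta$. Since

$$\rho\big((1-\sqrt\delta)N-\chi\big)\le V\le(1+\sqrt\delta)(N+1)+\chi,$$

we obtain

$$E|V(t)-N(t)|\le2\sqrt\delta\,E[N(t)]+3\sigma/\sqrt\delta. \tag{9}$$

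In particular, $\liminf_{t\to\infty}E[V(t)]<\infty$ for every policy with $L<\infty$.

### The Cell Problem

For an integer $k\ge1$, divide the unit square into boxes of side $k^{-3}$. The *cell problem* has $k^3$ rounds. In each round a Poisson number of uniform points arrives, with mean $k^3$. The first $2k^3$ are *admitted* and moved to the centers of their boxes, and any others are ignored. A controller then removes a subset $P$ of the points present. It pays $\ell(P)$, plus $k^{-3}$ for each point that it keeps. In the last round it must remove everything.

Let $k^4v_k$ be the least expected cost. This is a finite dynamic program, so it has an optimal deterministic rule. By backward induction, additional information independent of future arrivals cannot reduce the cost.

Removing everything in every $k$th round shows, by (4), that $v_k\le8$.

For a lower bound, put $r=k^{-2}/5$. Call a point *isolated* if no other point arriving within $k$ rounds of it lies within distance $r$, measured before the move to box centers. The expected number of isolated points is at least

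$$k^6\big(1-(2k+1)k^3\pi r^2\big)\ge0.6k^6.$$

A point kept for more than $k$ rounds costs at least $r$. If $j$ isolated points, each kept for at most $k$ rounds, are removed together, a tour through their original positions has length at least $(j-1)r$. Allowing for ignored points by (3), and for the move to centers, we get $k^4v_k\ge r(0.6k^6-2k^3)-\sqrt2k^3$.

We may therefore define the absolute constants

$$v=\sup_k\,(v_k-20/k)\in[0.12,\,8],\qquad\kappa=4v^3/27. \tag{10}$$

Section 4.2 shows that $v_k\to v$.

## 3 Lower Bounds for Arbitrary Policies

### 3.1 A Bound for Light Traffic

We recall an argument of [1]. Let $d_0>0$ be the mean distance from a median of the unit-area region to a uniform point. A demand waits at least the travel time from the vehicle's position at its arrival. This time is bounded and has mean at least $d_0b$. Hence

$$\lambda T^*=\rho+L^*\ge\rho+d_0b. \tag{11}$$

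### 3.2 A Bound for One Window

Fix $k$. For a large integer $h$, lay down a grid of square cells of side $1/h$. By convexity, $h^2+O(h)$ cells meet the region and $h^2-O(h)$ lie inside it. Call the latter *active*, after discarding fewer than $k^3$ of them to make their number a multiple of $k^3$. Put

$$\tau=h^2k^3,\qquad n=k\tau,\qquad B=k^3\tau=k^2n.$$

A window of length $B$ consists of $k^3$ rounds of length $\tau$. After magnification by $h$, the arrivals to an active cell in a window are those of the cell problem.

Consider any policy and a window $[t,t+B]$. Let $D$ be the distance traveled and $\Lambda$ the number of arrivals in it. In each active cell, the policy induces a controller that removes the admitted demands whose service began in the current round. In the last round it also removes those that remain. Given $\mathcal F_t$, each controller has expected cost at least $k^4v_k$.

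We bound their total cost from above in four parts.

1. By (4) and (5), the tours through the original positions of the served demands cost at most
$$\min(hD+7\tau,\,3\Lambda)\le\min(hD,6B)+7\tau+3(\Lambda-2B)^+.$$
2. Moving these points to box centers adds at most $\sqrt2k^{-3}\Lambda$, which has mean $\sqrt2\tau$.
3. By (4) and Jensen's inequality, the final removals add at most $7\tau$ in expectation.
4. The number kept after a round is at most the average of $N$ over that round plus the arrivals in it. The holding cost is thus at most $B^{-1}\int_t^{t+B}N\,ds+k^{-3}\Lambda$.

By (3), the terms other than $\min(hD,6B)$ and the integral have total mean at most $18\tau$. The shortfall of active cells from $h^2$ loses at most $2\tau$ once $h$ is large, depending on $k$. Dividing by $n=h^2k^4$, we obtain for all such $h$

$$E\left[\min\Big(\frac{\sqrt n\,D}{B},\,6k^2\Big)+\frac1{nB}\int_t^{t+B}N(s)\,ds\ \Big|\ \mathcal F_t\right]\ge v_k-\frac{20}k. \tag{12}$$

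### 3.3 A Bound When Travel Dominates

Suppose $a\to\infty$, so that $b/\delta\to\infty$. Take a policy with $L<\infty$. Average (12) over consecutive windows in $[0,t]$, and let $t\to\infty$ along times at which $E[V(t)]$ stays bounded. The distance traveled is at most $I(t)/b$, so (8) gives

$$\frac{\sqrt n\,\delta}{b}+\frac Ln\ge v_k-\frac{20}k.$$

When the right side is positive, choose $h$ so that $\sqrt n\sim\frac23(v_k-20/k)\,b/\delta$. Solving for $L$ and taking the supremum over $k$ yields

$$\liminf\ \delta^2L^*/b^2\ge\kappa\qquad(a\to\infty). \tag{13}$$

### 3.4 A Bound When Both Delays Matter

Now consider a sequence with $\delta\to0$ and $a\to a_0<\infty$. To bound $\liminf\delta L^*$, we may assume that $\delta L^*$ has a finite limit. For each member of the sequence, choose a policy and a time $t\ge\delta^{-2}$ such that

$$\frac1tE\int_0^tN\,ds\le L^*+1,\qquad E[V(t)]\le\delta^2t.$$

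Put $x_s=\delta V(s)$, and define measures on $[0,\infty)$ by

$$\pi(\cdot)=\frac1tE\int_0^t\mathbf 1\{x_s\in\cdot\}\,ds,\qquad \nu(\cdot)=\frac1{\delta t}E\int_0^t\mathbf 1\{x_s\in\cdot\}\,dI(s).$$

By (8), $\nu$ has mass at most $1+\delta$. By (9),

$$\frac\delta tE\int_0^t|V-N|\,ds\to0,\qquad\int x\,d\pi\le\delta L^*+o(1). \tag{14}$$

Along a subsequence, $\pi$ converges weakly to a probability measure $\pi_0$, and $\nu$ converges vaguely to a finite measure $\nu_0$.

**Travel at each level.** Put $c=a_0\sqrt\kappa$. We claim that

$$\nu_0(dx)\ge c\,x^{-1/2}\,\pi_0(dx)\quad\text{on }(0,\infty). \tag{15}$$

We may assume $a_0>0$. Fix $k$, a number $y>0$, and a Lipschitz function $w\ge0$ of compact support. Choose $h$ so that $\delta n\to y$. Then $B=O(1/\delta)$ and $B/t\to0$. Cut $[0,t]$ into windows and drop the incomplete last one.

In a given window, let $x$ be the initial value of $x_s$, and let $\omega=\sup|x_s-x|$. By (8) and Doob's inequality, the average of $E[\omega]$ over the windows is at most $\delta(2\sqrt{\sigma B}+C\delta B)$. This tends to zero.

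Multiply (12) by $w(x)$. Within the window, $bD\le\int dI$ and $w(x)\le\inf_s w(x_s)+\operatorname{Lip}(w)\,\omega$. Also $\delta N\le x+\omega+\delta|V-N|$. Since the travel term in (12) is at most $6k^2$, it follows that

$$\Big(v_k-\frac{20}k\Big)E[w(x)]\le E\left[\frac{\sqrt{\delta n}}{a}\cdot\frac1{\delta B}\int w(x_s)\,dI+\frac{xw(x)}{\delta n}+C'\Big(\omega+\frac\delta B\int|V-N|\,ds\Big)\right].$$

The integrals are over the window, and $C'$ depends only on $k,w,y$.

Average over the windows and pass to the limit. The last term vanishes, by (14) and the bound on $\omega$. The functions $w(x)$ and $xw(x)$ are bounded and Lipschitz, so their averages at window starts converge to their $\pi_0$-integrals. Taking the supremum over $k$ gives

$$v\int w\,d\pi_0\le\frac{\sqrt y}{a_0}\int w\,d\nu_0+\frac1y\int xw\,d\pi_0.$$

Since $w$ is arbitrary, the part of $\nu_0$ that is absolutely continuous with respect to $\pi_0$ has density at least $a_0y^{-1/2}(v-x/y)$. This holds almost everywhere, simultaneously for all rational $y>0$. Letting $y\to3x/v$ gives the value $a_0\sqrt{\kappa/x}$ and proves (15).

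**Balance of work.** Take $u$ from Section 1, with this $c$ and with $M<\infty$. Let $f(x)=\int_0^xu$. Because $u'$ is bounded and uniformly continuous and $E[S^2]<\infty$,

$$E[f(x+\delta\rho S)]-f(x)=\delta\rho\,u(x)+\tfrac12\delta^2\sigma u'(x)+o(\delta^2)$$

uniformly in $x$. Compensating the jumps in (8) therefore gives

$$\frac{E[f(x_t)]}{\delta^2t}=\int\Big(\frac\sigma2u'-u\Big)d\pi+\int u\,d\nu+o(1).$$

The left side is at most $\delta\sup u$. Since $u$ is continuous and nonnegative, $\liminf\int u\,d\nu\ge\int u\,d\nu_0$. By (15) and (6),

$$0\ge\int\Big(\frac\sigma2u'-u+c\psi\Big)d\pi_0=\mu_M-\int(x\wedge M)\,d\pi_0.$$

Now use (14), let $M\to\infty$, and apply (7). We conclude that

$$\liminf\ \delta L^*\ge\Psi(\kappa a_0^2,\ \sigma/2)\qquad(\delta\to0,\ a\to a_0). \tag{16}$$

## 4 Policies That Attain the Bounds

We first turn an optimal rule for the cell problem into a dispatcher, which groups demands into jobs. The CELL1 policy uses a dispatcher of fixed size and matches (13). The CELL2 policy adapts the size to the queue and matches (16). The PLAN policy covers moderate congestion.

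### 4.1 The Dispatcher

Fix $k$ and an optimal rule. Write its expected tour cost as $\alpha_1k^4$ and its expected holding cost as $\alpha_2k^4$, so that $\alpha_1+\alpha_2=v_k$. Averaged over the rounds, its expected tour length is $\alpha_1k$ and the expected number of points kept is $\alpha_2k^4$.

Use the grid and rounds of Section 3.2, and split the active cells into $k^3$ equal classes. Each active cell plays the cell problem repeatedly. Class $i$ begins a new play in the rounds congruent to $i$ modulo $k^3$. Plays already under way at the start are given simulated, fictitious arrivals for their earlier rounds.

At time $r\tau$ the dispatcher releases *job* $r$. It contains the points just removed by the cells, and all arrivals of round $r$ that were not admitted to a cell problem. Its nominal route starts and ends at a fixed corner of an active cell and consists of:

- a doubled spanning tree through the lower left corners of all cells meeting the region;
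- the tours chosen by the cells, with a round trip from each visited box center to each demand it represents;
- a round trip to each unadmitted demand from the corner of its cell.

The vehicle itself skips fictitious points and goes straight from one real demand to the next. This only shortens the route, and keeps it inside the region.

Let $X_r$ be the number of points in job $r$, let $D_r$ be its nominal length, and let $R_r$ be the number of points kept after round $r$. Fictitious points are included. Every stage of the cell problem is occupied by equally many cells, so the law of $(X_r,D_r,R_r)$ does not depend on $r$. The triple depends only on the arrivals in rounds $r-k^3+1,\ldots,r$.

Apart from the fixed tree, each of $X_r$, $hD_r$ and $R_r$ is a sum of $O(h^2)$ independent cell contributions with bounded second moments. Hence

$$E[X_r]=\tau,\qquad E[R_r]\le\alpha_2n,\qquad \operatorname{var}(X_r)+\operatorname{var}(hD_r)+\operatorname{var}(R_r)\le Ch^2. \tag{17}$$

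Adding the parts of the route and using (3), we find for large $h$ that

$$E[hD_r]\le h^2\big(2+\alpha_1k+\sqrt2+\tfrac34\big)+Ch\le h^2k(\alpha_1+5/k).$$

Define the *size* $m$ of the dispatcher and a constant $\gamma_k>0$ by

$$m=\alpha_2n+3\tau=(\alpha_2+3/k)\,n,\qquad\gamma_k^2=\tfrac4{27}(v_k+20/k)^3.$$

The available sizes are proportional to $h^2$, so the ratio of consecutive sizes tends to one. The inequality of arithmetic and geometric means gives

$$(\alpha_1+5/k)^2(\alpha_2+3/k)\le\tfrac4{27}(v_k+8/k)^3.$$

Since $v_k\le8$, we also have $(1+1/k)^{2/3}(v_k+8/k)\le v_k+20/k$. Using $hk=\tau/\sqrt n$, we obtain

$$E[D_r]\le\frac k{k+1}\cdot\frac{\gamma_k\tau}{\sqrt m}. \tag{18}$$

### 4.2 The CELL1 Policy

Suppose $a\to\infty$. The CELL1 policy runs one dispatcher, of the least available size $m\ge\gamma_k^2b^2/\delta^2$, and executes its jobs in order of release.

For an upper bound, let the vehicle follow the nominal routes and serve fictitious points as well. Since $b\le C\sqrt m$, it can reach the starting corner before the first release. By (17) and (18), the duration $Y_r$ of job $r$ satisfies

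$$E[Y_r]\le\tau\Big(1-\frac\delta{k+1}\Big),\qquad\operatorname{var}(Y_r)\le Cm.$$

Job $r$ waits to begin for a time

$$Z_r=\max_{1\le j\le r}\ \sum_{i=j}^{r-1}(Y_i-\tau).$$

The $Y_i$ in one residue class modulo $k^3$ are i.i.d. Bounding the maximum by the sum of the maxima over the classes and applying (2), we get $E[Z_r]\le C/\delta$.

Put $r'=\max(1,r-k^3+1)$. After its release, a demand of job $r$ waits at most

$$Z_r+Y_r\le Z_{r'}+\tau+\sum_{i=r'}^r(Y_i-\tau)^+.$$

Here $Z_{r'}$ is independent of $X_r$, and each term of the sum has $L^2$ norm at most $C\sqrt m$. By the Cauchy–Schwarz inequality,

$$E[X_r(Z_r+Y_r)]\le\tau\big(\tau+C/\delta+C\sqrt m\big).$$

Jobs are released at rate $1/\tau$. The expected number of unreleased demands is always at most $\alpha_2n+\tau$. Therefore $L\le m+C/\delta+C\sqrt m$. Since $\delta m\ge\gamma_k^2a^2\to\infty$,

$$\limsup\ \delta^2L_{\rm CELL1}/b^2\le\gamma_k^2\qquad(a\to\infty). \tag{19}$$

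Comparison with (13) gives $v\le v_k+20/k$. Together with (10), this shows that

$$|v_k-v|\le20/k,\qquad\gamma_k^2\to\kappa. \tag{20}$$

### 4.3 The CELL2 Policy

Suppose $\delta\to0$ and $a\to a_0<\infty$, so that $b=O(\sqrt\delta)$. The CELL2 policy uses an integer $K$, chosen below, and works in *epochs*. Let $N$ be the number waiting when an epoch begins.

If $N<\delta^{-1/4}$, the epoch is *short*. The vehicle serves one demand, first waiting for an arrival if $N=0$.

Otherwise the epoch is *long*, and it proceeds as follows.

1. Start a new dispatcher, of the largest size $m\le N$, on the subsequent arrivals. It runs for at most $r_0=\lceil(K+1)N/\tau\rceil$ rounds.
2. Serve the $N$ old demands in the order of the tour constructed for (4), applied to a square enclosing the region.
3. Then serve the released demands in the order of their jobs and nominal routes.
4. End the epoch after $KN$ services in all. End it *early* if, at an earlier completion, no old or released demand is waiting.

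Every remaining demand is old in the next epoch. The vehicle never idles in a long epoch.

**Estimates for a long epoch.** All estimates are conditional on the past and uniform in the initial state. Note that $m/N\to1$ uniformly. Let $\Theta$ be the travel time in the epoch. The triangle inequality gives

$$\Theta\le b\Big(C\sqrt N+\sum_{r\le r_0}D_r\Big),$$

where $C$ does not depend on $K$. In this bound the dispatcher is imagined to finish all $r_0$ rounds. We have $r_0\tau\le(K+2)N$. The factor $k/(k+1)$ in (18) therefore lets us fix $K$, depending only on $k$ and the region's shape, so that for small $\delta$

$$E[\Theta]\le\gamma_kbK\sqrt N,\qquad\|\Theta\|_2\le Cb\sqrt N. \tag{21}$$

The second bound uses (17) and $r_0\le C$.

Measure time from the start of the epoch, and let $\Sigma_i$ be the sum of the next $i$ variables $S_j$. The duration $t_e$ of the epoch is a stopping time and is at most $\Sigma_{KN}+\Theta$. Thus $E[t_e]\le CN$.

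Let $\Delta$ be the largest deviation of the queue length from $N$ at a completion in the epoch. If the $i$th completion occurs at time $s$, the deviation there is

$$|\Lambda(s)-i|\le|\Lambda(s)-s|+|\Sigma_i-i|+\delta KN+\Theta.$$

Doob's inequality gives

$$\|\Delta\|_2\le C(\sqrt N+\delta N). \tag{22}$$

We next bound the probability of an early end. By Chebyshev's inequality, $t_e>(K+1)N$ has probability at most $C/N$. At any time, the number of unreleased demands is at most the latest $R_r$ plus the arrivals of the current round. By (17), except with probability $C/N$, this stays at most

$$\alpha_2n+2\tau\le N-\tau$$

throughout $[0,r_0\tau]$. At an early end all waiting demands are unreleased. Outside the two exceptional events, an early end therefore forces $\Delta\ge\tau\ge N/C$. By (22),

$$\Pr(\text{early end})\le C(1/N+\delta^2)=o(1). \tag{23}$$

**Drift over one service.** Let $Q_j$ be the queue length after the $j$th completion overall, with $Q_0=0$. Put $x_j=\delta Q_j$, and let $\theta_j\le Cb$ be the next travel time. Take $u$ from Section 1 with $c=\gamma_ka_0$ and $M=\infty$. Write $\mu=\mu_\infty$ and

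$$F(i)=\delta^{-2}\int_0^{\delta i}u(x)\,dx-C_0i,$$

where $C_0$ is a constant chosen below. For each $\delta$, the function $F$ is bounded below and grows at most quadratically.

If $Q_j\ge1$, then $\theta_j$ is known at the $j$th completion. The increment $Q_{j+1}-Q_j$ is a Poisson variable with random mean $\theta_j+\rho S$, minus one. Its mean is $\theta_j-\delta$ and its second moment is $\sigma+o(1)$. Its square is uniformly integrable, since that Poisson mean is at most $1+S$. Taylor's formula and (6) give, uniformly in the state,

$$E[F(Q_{j+1})-F(Q_j)\mid\text{past}]\le\mu-x_j+e_j+o(1),\qquad e_j=\frac{u(x_j)\theta_j}\delta-c\psi(x_j). \tag{24}$$

If $Q_j=0$, the integral part of $F(Q_{j+1})$ has bounded mean, while $Q_{j+1}$ has mean at least $\rho\ge1/2$. We fix $C_0$ large enough that (24) also holds here, with $e_j=0$.

**Drift over an epoch.** In a short epoch, $e_j\le C\delta^{-1/4}b=o(1)$.

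In a long epoch, put $x=\delta N$ and let $K'$ be the number of services. Recall that $u$ is Lipschitz and $\psi$ is uniformly continuous. For each $\eta>0$ there is thus a $C_\eta$ such that

$$\sum e_j\le\frac{u(x)\Theta}\delta-c\psi(x)K'+C\Delta\Theta+KN(\eta+C_\eta\delta\Delta).$$

By (21), the first term has mean at most $\gamma_kaKN\psi(x)$. By (23), the second has mean $-cKN\psi(x)(1-o(1))$. Since $\gamma_ka\to c$, their sum is at most $o(1)N(1+x)$. By (21) and (22),

$$E[\Delta\Theta]\le CN(b+a\delta\sqrt x),\qquad E[\delta\Delta]\le C(\sqrt{\delta x}+\delta x).$$

As $\eta$ is arbitrary, $E\sum e_j\le o(1)N(1+x)$.

A long epoch has at least $N$ services, and the queue falls by at most one per service. Hence $\sum(1+x_j)\ge N(1+x)/2$. Consequently, for fixed $\eta\in(0,1)$ and small $\delta$, every epoch satisfies

$$E[\text{change in }F\mid\text{past}]\le E\Big[\sum_{j\text{ in the epoch}}\big(\mu+\eta-(1-\eta)x_j\big)\ \Big|\ \text{past}\Big]. \tag{25}$$

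**Long-run average.** Fix such a $\delta$. Given an integer $J$, let $J'$ be the first index at least $J$ at which an epoch begins. At most $J$ epochs precede $J'$, and the queue lengths at their ends are square integrable by (22). Summing (25) gives

$$(1-\eta)\,E\sum_{j<J'}x_j\le(\mu+\eta)E[J']-\inf F.$$

If $J'>J$, the last epoch is long and starts with at least $(J'-J)/K$ demands. It alone contributes at least $\delta(J'-J)^2/(2K^2)$ to the sum. It follows that $E[J'-J]=O(\sqrt J)$, and hence

$$\limsup_{J\to\infty}\frac1JE\sum_{j<J}x_j\le\frac{\mu+\eta}{1-\eta}.$$

Between completions $j$ and $j+1$, the expected integral of the queue length is at most $(1+Cb)E[Q_j]+C$. Given $t$, take $J=\lceil t+t^{2/3}\rceil$. The $J$th completion occurs after $t$ unless $\Lambda(t)\ge J$. That event contributes at most $t\,E[\Lambda(t);\Lambda(t)\ge J]\to0$ to the expected integral over $[0,t]$. Therefore

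$$\delta L\le(1+Cb)\frac{\mu+\eta}{1-\eta}+C\delta.$$

Letting $\delta\to0$ and then $\eta\to0$, we obtain from (7)

$$\limsup\ \delta L_{\rm CELL2}\le\Psi(\gamma_k^2a_0^2,\ \sigma/2)\qquad(\delta\to0,\ a\to a_0). \tag{26}$$

We can now combine the bounds. Put $g=\kappa b^2/\delta^2$ and $q=\rho^2\sigma/(2\delta)$. Any sequence with $(1+b)/\delta\to\infty$ has a subsequence of one of two kinds.

- If $a\to\infty$, then $q=o(g)$. By (13), (19) and (20), $L^*\sim g\sim\Psi(g,q)$.
- If $a\to a_0<\infty$, then $b$ is bounded, so $\delta\to0$. By (16), (20) and (26), $\delta L^*\to\Psi(\kappa a_0^2,\sigma/2)$. This positive number is also the limit of $\delta\Psi(g,q)$.

Dividing by $\lambda$ proves our first theorem.

**Theorem 1** *In the model of Section 2, fix the shape of the convex region and the law of $S$, with $E[S^2]<\infty$. For every $\varepsilon>0$ there is an $R$ such that*

$$1-\varepsilon\le W^*\Big/\Psi\left(\frac{\kappa\lambda A}{(1-\rho)^2},\ \frac{\lambda\overline{s^2}}{2(1-\rho)}\right)\le1+\varepsilon$$

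*for all $\lambda,\bar s,A$ with $\rho<1$ and $(1+\lambda\sqrt A)/(1-\rho)\ge R$. Here $\Psi$ is given by (1). The constant $\kappa=4v^3/27$ is positive and depends on neither the region nor $S$, and the cell problem determines $v$ to within $20/k$.*

### 4.4 The PLAN Policy

It remains to treat a range $b\le b_0$, $\delta\ge\delta_0>0$. In this subsection constants may depend on $b_0$ and $\delta_0$. Limits refer to an integer horizon $H\to\infty$ and are uniform over the range.

**Clearing the system.** Fix a home position. To *clear*, the vehicle serves all demands now waiting along the tour constructed for (4) and returns home. It repeats this until it finds the system empty on its return. Batch rules of this type are studied in [11, 12].

If one batch has size $i$, the size $i'$ of the next is Poisson with mean equal to the batch duration. Thus

$$E[i'^2]\le\rho^2i^2+C(i^{3/2}+1),\qquad\Pr(i'=0)\ge e^{-C(i+1)}.$$

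Give a batch of size $i$ the potential $i^2+C_1$, and give termination the potential zero. For large $C_1$, the potential falls in expectation by at least $(i^2+1)/C$ per batch. The first inequality shows this for large $i$, and the second for the remaining $i$.

A batch has expected duration and waiting cost at most $C(i^2+1)$. Therefore

$$E[\text{duration}+\text{total wait while clearing from }i\text{ demands}]\le C(i^2+1). \tag{27}$$

Alternating one unit of idle time with clearing shows that $L^*\le C$.

**Plans.** Divide $[0,H]$ into *ticks* of length $\zeta=H^{-4}$. Partition the region into finitely many pieces of diameter at most $\zeta/b_0$, and choose a *site* in each. A *plan* starts with an empty system at a site of its choice, which is its home.

Only the first $2H$ arrivals are *recorded*. At the end of each tick, the plan observes the pieces containing the new recorded demands, and whether the current service has ended. It has two kinds of action:

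- Move to a site, possibly the same one. For travel time $d$, this takes $\lfloor d/\zeta\rfloor+1$ ticks.
- Serve a recorded waiting demand in the current piece. This takes one tick to reach it, $\lfloor\rho S/\zeta\rfloor+1$ ticks there, and one tick to return.

Each recorded demand is charged from the start of its arrival tick until its service begins, or until $H$ if that is sooner. Let $U_H$ be the least expected charge. It is found by backward induction on a finite tree whose size is bounded over the range. Randomization cannot reduce it.

**Plans imitate arbitrary policies.** Take a policy with $L\le L^*+1/H$. In some window $[iH,(i+1)H]$ it has $E\int N\,ds\le HL^*+2$. A randomized plan can simulate this policy over that window, as follows.

It generates privately the history before the window, the unrecorded arrivals, and the service times of old and unrecorded demands. For recorded demands it uses its own observations. It samples their exact arrival times, locations and service times from the conditional laws given the observed ticks and pieces. The simulated inputs then have their original joint law. The home is the site of the piece in which the simulated vehicle starts the window.

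Cut the simulated window into segments. Each service of a recorded demand is one segment, and the remaining time is cut further at multiples of $H^{-2}$. There are at most $H^3+4H$ segments. The plan copies a service segment by serving that demand. It copies any other segment by moving to the site of the piece where the segment ends.

Each copy starts at the first tick boundary at which the preceding copy is finished and the clock is at least $H^{-2}$ past the start of the segment. By then the plan has seen all the arrivals and service durations needed to determine the action, so it does not anticipate.

A copy takes at most $3\zeta$ longer than its segment. By induction, the lag never exceeds

$$H^{-2}+\zeta+3\zeta(H^3+4H)\le C/H.$$

At most $2H$ demands are charged, so

$$U_H\le HL^*+C. \tag{28}$$

**From a plan to a policy.** The PLAN policy works in cycles, each starting at the home of an optimal plan with the system empty. In each cycle it draws, independently,

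- a time $t_1$ uniformly from $[H-H^{7/8},H]$;
- an integer $M\in[H^{2/3},H^{3/4}]$ with probability proportional to $1/M$.

It follows the optimal plan until time $t_1$ or until $M$ demands are waiting, whichever is first. It then finishes any service in progress and clears.

To analyze a cycle, imagine the plan continued to time $H$, and let $N^*$ be its largest queue length. Unrecorded demands contribute at most $H\,E[(\Lambda(H)-2H)^+]=o(1)$ to the expected wait. Hence

$$E\int_0^HN\,ds\le U_H+o(1)\le CH.$$

Each level $1,\ldots,N^*$ is reached at an arrival, and arrivals have rate one. It follows that

$$\sum_{j\ge1}j\Pr(N^*\ge j)\le E\int_0^H(N+1)\,ds\le CH.$$

By the choice of the law of $M$, we get $E[M^2;N^*\ge M]\le CH/\log H$. In particular $\Pr(N^*\ge M)\to0$, so the expected cycle length is at least $H-o(H)$.

Also $E[N(t_1)]\le CH^{1/8}$. The queue length $N_s$ at the moment of stopping therefore satisfies

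$$E[N_s^2]\le E[M^2;N^*\ge M]+H^{3/4}E[N(t_1)]=o(H).$$

A service then in progress is among the first $2H$ of the cycle. The longest of $2H$ service times has second moment $o(H)$, because $E[S^2]<\infty$. By (27), the expected time and waiting cost after stopping are $o(H)$.

The cycles are i.i.d., so the renewal-reward theorem and (28) give

$$L^*\le L_{\rm PLAN}\le U_H/H+o(1)\le L^*+o(1). \tag{29}$$

### 4.5 Choosing Among the Policies

Fix $\varepsilon>0$. The function $\Psi$ is homogeneous, and it is positive and uniformly continuous on the segment $g+q=1$. By (20), we can therefore fix $k$ such that

$$\Psi(\gamma_k^2g/\kappa,\ q)\le(1+\varepsilon/2)\,\Psi(g,q)\qquad\text{for all }g,q\ge0.$$

We divide the parameters into four ranges, choosing the thresholds in order.

1. By (13) and (19), there is an $a_1$ such that $L_{\rm CELL1}\le(1+\varepsilon)L^*$ whenever $a\ge a_1$.

2. There is a $\delta_0>0$ such that $L_{\rm CELL2}\le(1+\varepsilon)L^*$ whenever $a<a_1$ and $\delta<\delta_0$. Otherwise a sequence of counterexamples would have a subsequence with $\delta\to0$ and $a$ convergent, contradicting (16) and (26).

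3. The Pollaczek–Khinchine formula gives $\lambda T_{\rm SQM}=\rho+d_0b+O((b+\rho)^2)$, as in [1]. By (11), there is an $\eta>0$ such that SQM is within a factor $1+\varepsilon$ of optimal whenever $b+\rho\le\eta$.

4. All remaining parameters have $b\le a_1$, $\delta\ge\delta_0$ and $b+\rho>\eta$. By (11), $\lambda T^*$ is bounded away from zero there. By (29), a single horizon $H$ makes PLAN optimal to within a factor $1+\varepsilon$ throughout this range.

The same division estimates $T^*$ to relative error $\varepsilon$, if the thresholds are chosen stringently enough. We use Theorem 1 in the first two ranges, $(\rho+d_0b)/\lambda$ in the third, and $(\rho+U_H/H)/\lambda$ in the fourth.

We count as one *operation* a real arithmetic step (including square roots and rounding), a memory access, a uniform random draw, an evaluation of the distribution function of $S$, or a test of whether a square meets or lies in the region.

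Selecting the range and solving the relevant dynamic program take a bounded number of operations. The running costs are as follows.

- A dispatcher uses $O(h^2)$ expected operations to start and in each round, and a round has $h^2k^3$ expected arrivals.
- A long epoch uses $O(N)$ expected operations and serves at least $N$ demands.
- PLAN makes $H^4$ table steps per unit of time, and its clearing tours take linear time.
- SQM and the short epochs take constant work per demand.

This completes the proof of the main result.

**Theorem 2** *In the model of Section 2, fix the shape of the convex region, the law of $S$ with $E[S^2]<\infty$, and $\varepsilon>0$. There are an algorithm and a constant $C_\varepsilon$, both depending only on these data, with the following property. Given any $\lambda,\bar s,A$ with $\rho<1$, the algorithm uses at most $C_\varepsilon$ operations to produce a number $\widehat T$ and a description of a randomized policy with system time $T$, such that*

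$$|\widehat T/T^*-1|\le\varepsilon,\qquad T\le(1+\varepsilon)\,T^*.$$

*In the long run, the policy uses at most $C_\varepsilon$ expected operations per demand.*

## 5 Concluding Remarks

For one vehicle, uniform demand, and a region and service law fixed up to scale, the optimum can be approached at every load. The effort per demand does not grow with congestion.

When congestion is high, Theorem 1 describes how the travel term $g$ and the Pollaczek–Khinchine term $q$ combine. If $A$ and $\bar s>0$ are fixed and $\rho\to1$, then $q=o(g)$, and the formula reduces to the classical form $\kappa\lambda A/(1-\rho)^2$. If travel is negligible, it reduces to the $M/G/1$ wait. In between, the sum of the two terms is too small. For example, $q=2g$ gives $\Psi\approx3.78g$, against $g+q=3g$.

The results have limits. The dynamic programs are very large, and we have not bounded $C_\varepsilon$ or the thresholds in Section 4.5, so the policies are not proposed for practical use as they stand. We have shown that $\kappa$ is computable, but have not evaluated it. The estimates are not claimed to be uniform over all service laws or all region shapes. Finding simple policies with comparable guarantees, and treating several vehicles and nonuniform demand, are natural next steps.
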